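# A Damping Law for Virtual Pivot Posture Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Virtual pivot point (VPP) control aims the ground reaction force at a point fixed in the trunk, so that the trunk swings like a pendulum. We determine what damps this pendulum. Consider any planar machine with a rigid trunk, massless legs and a smooth stride map, whose gait is exponentially stable, with mean speed $U(\phi)$, when the trunk is held at a lean $\phi$ near zero. If the trunk swings slowly compared with the stride, its oscillation grows at the leading order rate $mhU'(0)/2I$, where $m$ is the mass, $I$ the inertia and $h>0$ the pivot's height above the mass center. The pivot therefore stabilizes the trunk if leaning forward slows the machine, and destabilizes it if leaning forward speeds it up. In the same regime a pivot below the mass center is unstable. We extend the law to symmetric gait families of undamped models, and to large swings over any range of leans where the held gaits stay stable and $U'$ keeps its sign. For a hip energized monoped with a sufficiently stiff leg, stepping according to speed and pitch, we find the stability region at arbitrary inertia. There a pivot higher than the hip fails for every nonzero speed gain if the touchdown angle ignores pitch, while an explicit pitch term gives exponentially stable running.

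## 1. Introduction

The ground reaction forces of walking and running animals pass close to a common point, the virtual pivot point (Maus et al., 2010). A body supported above its mass center hangs upright, which suggests a simple posture controller: use the hip torque to aim the force at such a point. This argument supplies a restoring moment. Whether the resulting oscillation grows or decays is a separate question.

Rozen-Levy et al. (2026) give that question a new setting. Their monoped is powered by its hip alone, and it gains speed by leaning its mass center forward. Their controller does not aim at a pivot, yet one appears in their simulations, below the mass center. They ask whether the VPP is a goal or a consequence of control, and whether a strengthened VPP strategy could stabilize hip energized running.

In this paper we show that the gain of speed with lean is, up to a constant factor, the *negative damping* of the virtual pendulum. The mechanism is simple. If speed rises with lean, the machine accelerates while the trunk swings forward. The accelerating force acts at the pivot, above the mass center, so it pushes the trunk in the direction it is already moving. Formal averaging gives

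$$
I\ddot\phi-mh\,U'(\phi)\cos\phi\;\dot\phi+mgh\sin\phi=0 .
$$

We prove the stability conclusions this equation suggests for the exact hybrid dynamics of a slowly swinging trunk. For a stiff-legged monoped we show that the same sign condition is necessary at every inertia.

### 1.1 Background Literature

The evidence that VPP control is stable comes mainly from simulation (Maus et al., 2010; Sharbafi et al., 2013). Rozen-Levy et al. (2026) review an averaging analysis by Sun and coauthors and observe that it assumes small state bounds in advance. Measurements place the pivot above the mass center in human walking and below it in human running (Drama et al., 2020).

Two recent studies are closest to this one. Iba et al. (2026) approximate the trunk of a VPP walker by a Mathieu equation, holding speed and hip height constant. They find a saddle instability below the mass center and parametric resonance for high pivots. Their equation has no damping term, so it cannot decide asymptotic stability between these limits. Holding speed constant removes the term computed here. Sever et al. (2026) treat a pivot at the mass center. They prove that pitch then contributes a double unit multiplier, and they obtain gait families from reversibility. Theorem 1 determines how that double multiplier splits when the pivot moves.

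Several ingredients have precedents. Drama and Badri-Spröwitz (2019) describe the failure of a trunk-fixed pivot below the mass center, and a similar saddle occurs in vectored thrust aircraft (Hauser et al., 1992). Coupling between pitch and speed also causes the growing oscillation of hovering insects (Ristroph et al., 2013). Sharbafi et al. (2013) move the pivot from stride to stride, and Secer and Cinar (2019) stabilize a trunk by foot placement. We do not claim either remedy as new. We derive how much of each is needed.

### 1.2 Contributions

**Table 1.** Models, regimes and results.

| Model | Regime | Result |
|---|---|---|
| Any leg and stepping laws with a stable held gait | Slow trunk | Trunk multipliers (Theorem 1) and large swings (Theorem 2) |
| Undamped monoped hopping in place | Slow trunk, any spring | Stabilizing gains (Theorem 3) |
| Hip energized running monoped | Stiff leg, any inertia | Stability region (Theorem 4) |

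**A model independent damping law.** Theorem 1 applies to walking and running alike, and needs no approximation of the stance dynamics.

**A test of goal against consequence.** For a slow trunk with an exponentially stable held gait, a pivot below the mass center cannot be a fixed control target. A stable gait can nevertheless display such a pivot exactly (Corollary 1).

**Stable hip energized VPP running.** Theorem 4 supplies, for a stiff-legged model, the strengthening that Rozen-Levy et al. asked about.

### 1.3 Paper Overview

Section 2 proves the general results, with one longer proof deferred to the Appendix. Section 3 treats the two monopeds. Section 4 discusses consequences and limits.

## 2. Model and Formal Analysis

### 2.1 Dynamics and Assumptions

The mass center has position $(x,z)$ and velocity $v=(u,w)$. The trunk has pitch $\phi$, positive forward, and $\omega=\dot\phi$. Write $e(\psi)=(\sin\psi,\cos\psi)$ and $e'(\psi)=(\cos\psi,-\sin\psi)$.

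The pivot is displaced by $h\,e(\psi)$ from the mass center, where $\psi=\phi+\nu$. **VPP control** means $\nu=0$. Pitch is thus measured from the posture in which the pivot and mass center are vertically aligned. The hip may be anywhere in the trunk. For Corollary 1 we also allow a tilt $\nu=k\phi+\tau\omega$, computed at the start of each stride and then held.

If $mf$ is the total ground force, then

$$
\dot u=f_x,\qquad \dot w=f_z-g,\qquad
\dot\omega=\eta\,(f_x\cos\psi-f_z\sin\psi),\qquad \eta:=\frac{mh}{I}. \tag{1}
$$

A stride runs from a Poincaré section back to itself, modulo horizontal translation. The section has coordinates $(y,\phi,\omega)$, where $y\in\mathbb R^n$ determines $z$, $v$ and any leg or controller states. A stride has duration $T$ and length $X$. A gait is a fixed point of the return map, and stability always refers to that map.

A **slow trunk** means small $\eta$. All model data may depend smoothly on $\eta$. This includes both a large inertia ($h$ fixed) and a low pivot ($I$ fixed, $h=I\eta/m$).

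At $\eta=0$ and $\omega=0$ the pitch is constant. We call this the **held machine**. Let $y^*$ be a held gait at $\phi=0$, with mean speed $U_0$. Let $A,B,C$ be the derivatives of the next value $y^+$ with respect to $y,\phi,\omega$ there, at $\eta=0$.

**Table 2.** Assumptions. Assumptions 3 and 4 are alternatives.

| # | Statement |
|---|---|
| 1 | The trunk is rigid, the legs are massless, the ground is level, and the force of each foot passes through the pivot. |
| 2 | Near the gaits considered, a stride is a fixed finite sequence of smooth phases with transversal transitions and smooth resets. The trunk's position and velocity are continuous. All data are smooth in $\eta$ near $0$. |
| 3 | All eigenvalues of $A$ lie in the open unit disc. |
| 4 | $A$ has an algebraically simple eigenvalue $1$, and its other eigenvalues lie in the open unit disc. There is a smooth family of gaits $(y(s,\eta),0,\omega(s,\eta))$ with $y(0,0)=y^*$ and $\partial_sy(0,0)\ne0$. |

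Assumption 4 is intended for undamped models. For example, take a runner with a fixed touchdown angle and its hip on the pivot axis. Its equations are invariant under $(t,x,\phi)\mapsto(-t,-x,-\phi)$, with $x$ measured from the toe. An apex state with $\phi=0$ is therefore periodic if $x=w=\phi=0$ at some time $t$ in the next stance. At $\eta=0$ the last equation reads $\omega t=0$. The implicit function theorem then supplies the family wherever the first two equations have rank two in apex height, apex speed and $t$ (compare Sever et al., 2026).

### 2.2 The Response of Speed to Lean

Let $D=X-U_0T$, with derivatives $D_y,D_\phi$ at the held gait. In the expansions below, $T$ denotes that gait's period. Put $\mu=\lambda-1$. If $1$ is at most a simple eigenvalue of $A$, define numbers $a$ and $b$ by

$$
\Gamma(\lambda):=D_\phi+D_y(\lambda-A)^{-1}\Big(B+\frac{\mu}{T}C\Big)
=\frac{aT^2\lambda}{\mu}+bT+O(\mu). \tag{2}
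$$

These numbers describe a simple experiment. Rotate the held trunk by a small angle $\delta$, at a constant rate during stride $0$, and hold it there. To first order in $\delta$, the series $\sum_jD_j\lambda^{-j}$ equals $\delta\,\Gamma(\lambda)/\mu$ plus a constant. If the eigenvalues of $A$ other than $1$ lie in the open unit disc, the mean speed in stride $j$ therefore changes by

$$
\big(a\,jT+b+o(1)\big)\,\delta\qquad(j\to\infty). \tag{3}
$$

If $1$ is not an eigenvalue of $A$, the held gait continues to gaits $y^*(\phi)$ with mean speeds $U(\phi)$. Differentiating $D=(U(\phi)-U_0)\,T$ along them gives

$$
a=0,\qquad b=U'(0). \tag{4}
$$

### 2.3 Fixed Points and Stability

**Theorem 1 (Pivot Damping Law).** *Consider VPP control under Assumptions 1 and 2, with $\eta\neq0$ sufficiently small. Under Assumption 3 there is a unique gait near $(y^*,0,0)$. Under Assumption 4, take the gait with $s=0$. In either case $n$ of its multipliers tend to the eigenvalues of $A$ as $\eta\to0$, and under Assumption 4 one of these is exactly $1$. The other two, $\lambda_\pm$, behave as follows.*

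1. *If $\eta(g-a)<0$, one of them is real and greater than $1$.*
2. *If $\eta(g-a)>0$, they are complex conjugates with*

$$
|\lambda_\pm|^2=1+\eta\,bT+O(\eta^2),\qquad
\arg\lambda_\pm=\pm T\sqrt{\eta(g-a)}+O(|\eta|^{3/2}). \tag{5}
$$

*In particular, under Assumption 3 the gait is exponentially stable if $h>0$ and $U'(0)<0$. It is unstable if $h<0$ or $U'(0)>0$.*

*Proof.* Lemma 1 gives the gait under Assumption 3, and its Jacobian in both cases. Under Assumption 4, the tangent to the family is the eigenvector required in Lemma 2(ii). By Lemma 2, the numbers $\lambda_\pm-1$ are the roots of $\mu^2+c_1\mu+c_0$, where

$$
c_0=\eta(g-a)T^2+O(\eta^2),\qquad c_1=c_0-\eta bT+O(\eta^2).
$$

If $c_0<0$, one root is positive. If $\eta(g-a)>0$, the discriminant is negative for small $\eta$. Then $|\lambda_\pm|^2=1-c_1+c_0$, and the quadratic formula gives the argument. The last statement follows from (4). ∎

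### 2.4 The Return Map

We replace $\omega$ by $p=\omega-\eta u$, and set $\bar t=(gT)^{-1}\int_0^Ttf_z\,dt$ on the held gait.

**Lemma 1.** *Let Assumptions 1 and 2 hold, with $\nu=k\phi+\tau\omega$. Along any smooth branch of gaits passing through $(y^*,0,0)$ at $\eta=0$, the Jacobian in the coordinates $(y,\phi,p)$ is $M=M_0+\eta M_1+O(\eta^2)$, where*

$$
M_0=\begin{bmatrix}A&B&C\\0&1&T\\0&0&1\end{bmatrix},\qquad
M_1=\begin{bmatrix}A_1&*&*\\ D_y&D_\phi-(1+k)gT(T-\bar t)&*\\ 0&-(1+k)gT&-gT(\tau+\bar t)\end{bmatrix} \tag{6}
$$

*for some $A_1$. If $1$ is not an eigenvalue of $A$ and $k\ne-1$, such a branch exists and contains all nearby gaits with small $\eta\neq0$.*

*Proof.* Put $N=f_z\sin\psi+f_x(1-\cos\psi)$. By (1), $\dot p=-\eta N$ and $\dot\phi=p+\eta u$. Hence, exactly,

$$
p^+=p-\eta\int_0^TN\,dt,\qquad
\phi^+=\phi+pT+\eta X-\eta\int_0^T(T-t)N\,dt. \tag{7}
$$

When $\eta=\phi=p=0$, the function $N$ vanishes identically for every $y$. Variations of $y$ and of the transition times therefore do not change either integral to first order. The remaining variation is

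$$
\delta N=f_z\,\big[(1+k)\,\delta\phi+(\tau+t)\,\delta p\big].
$$

On the held gait $\int_0^Tf_z\,dt=gT$, because $w$ is periodic. On the branch, $\phi^+=\phi$ gives $p=-\eta U_0+O(\eta^2)$. The derivatives of $pT+\eta X$ in $y$ and $\phi$ are thus $\eta D_y$ and $\eta D_\phi$, up to $O(\eta^2)$. Differentiating (7) now gives (6).

For $\eta\ne0$, gaits are the zeros of $\big(y^+-y,\ \phi^+-\phi,\ \int_0^T N\,dt\big)$. At $\eta=0$ this function has derivative

$$
\begin{bmatrix}A-1&B&C\\0&0&T\\0&(1+k)gT&*\end{bmatrix},
$$

which is invertible under the stated conditions. The implicit function theorem completes the proof. ∎

**Lemma 2.** *Let $M(\eta)$ be a smooth family of the form (6), with characteristic polynomial $\chi$. Suppose that either*

*(i) $1$ is not an eigenvalue of $A$; or*

*(ii) $1$ is an algebraically simple eigenvalue of $A$, and $M(\eta)$ fixes a nonzero vector that is smooth in $\eta$ and has zero $\phi$ component.*

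*Then $\chi$ in case (i), or $\chi/\mu$ in case (ii), has the monic quadratic factor*

$$
\mu^2+\eta\Big[\big((1+k)g-a\big)T^2\lambda-\big(b-g(\tau-k\bar t)\big)T\mu\Big]+O(\eta^2). \tag{8}
$$

*Proof.* Let $R=(\lambda-A)^{-1}$ and $\chi_A=\det(\lambda-A)$. The matrix $(\lambda-M_0)^{-1}$ is block upper triangular. Its diagonal blocks are $R,1/\mu,1/\mu$, its $(1,2)$ block is $RB/\mu$, and its $(2,3)$ entry is $T/\mu^2$. Jacobi's formula gives

$$
\begin{aligned}
\partial_\eta\chi|_{\eta=0}&=-\mu^2\chi_A\operatorname{tr}\big((\lambda-M_0)^{-1}M_1\big)\\
&=\chi_A\Big[(1+k)gT^2\lambda+gT(\tau-k\bar t)\mu-\mu\Gamma-\mu^2Z\Big],
\end{aligned} \tag{9}
$$

where $Z=\operatorname{tr}(RA_1)-D_yRC/T$.

We claim that $Z$ has no pole at $\lambda=1$. This is clear in case (i). In case (ii), write the fixed vector as $(r_0+\eta r_1+O(\eta^2),\,0,\,\pi)$. The second row of (6) gives $\pi=-\eta D_yr_0/T+O(\eta^2)$, so $r_0\neq0$. The first row gives $Ar_0=r_0$ and

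$$
(A-1)r_1+A_1r_0-C\,D_yr_0/T=0 .
$$

Let $l$ be the left eigenvector with $lA=l$ and $lr_0=1$. Multiplying by $l$ gives $lA_1r_0=(lC)(D_yr_0)/T$. The polar part of $R$ is $r_0l/\mu$, so this identity says that the residue of $Z$ vanishes.

At $\eta=0$ the polynomial $\chi$, or $\chi/\mu$ in case (ii), is $\mu^2$ times a polynomial that is nonzero at $\mu=0$. Coprime monic factors continue smoothly, so there is a factor $\mu^2+c_1(\eta)\mu+c_0(\eta)$ with $c_i(0)=0$. Differentiating the factorization gives, in both cases,

$$
\partial_\eta\chi|_{\eta=0}\,/\,\chi_A=c_0'(0)+c_1'(0)\mu+O(\mu^2).
$$

Comparison with (9) and (2) yields (8). ∎

### 2.5 Steering the Pivot

**Corollary 1.** *Let Assumptions 1–3 hold, with $\nu=k\phi+\tau\omega$ and $k\neq-1$. Let $U$ be the held speed, which depends on $k$ but not on $\tau$. For sufficiently small $\eta\ne0$, the gait is exponentially stable if*

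$$
h(1+k)>0\qquad\text{and}\qquad h\,\big[g(\tau-k\bar t)-U'(0)\big]>0, \tag{10}
$$

*and unstable if either inequality is strictly reversed. For either sign of $h$, suitable gains therefore give a stable gait whose ground forces all pass through one point fixed in the trunk.*

*Proof.* Repeat the proof of Theorem 1 using (8) and (4). To satisfy (10), choose $k$ first and then $\tau$. On a gait, $\nu$ is the same in every stride and is $O(\eta)$. The pivot is then fixed in the trunk, above or below the mass center according to the sign of $h$. ∎

For $h>0$ and $k=0$, condition (10) says that the pivot must anticipate the pitch by a time greater than $U'(0)/g$.

### 2.6 Large Swings

For $h>0$, the energy of the virtual pendulum divided by $mh$ is

$$
\mathcal E=\frac{\omega^2}{2\eta}+g(1-\cos\phi).
$$

**Theorem 2 (Basin and Escape).** *Consider VPP control. Suppose that Assumptions 1–3 hold along a smooth curve of held gaits $y^*(\phi)$, $|\phi|\le\bar\phi<\pi/2$, and that $U'$ has no zero there. Fix $0<\phi_1<\bar\phi$. There are $\delta,C_0>0$ such that the following holds for all sufficiently small $\eta>0$ and every initial state with*

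$$
|\phi|\le\phi_1,\qquad \mathcal E\le g(1-\cos\phi_1),\qquad |y-y^*(\phi)|\le\delta .
$$

1. *If $U'<0$, the orbit converges exponentially to the gait of Theorem 1.*
2. *If $U'>0$ and initially $\mathcal E\ge C_0\eta$, then $\mathcal E$ exceeds $g(1-\cos\phi_1)$ after finitely many strides.*

*Proof.* See the Appendix. ∎

Thus the range of recoverable leans in case 1 does not shrink with $\eta$. In case 2 the swing cannot settle at any intermediate amplitude.

## 3. Two Monopeds

Both examples reduce to a real cubic $\chi=\mu^3+c_2\mu^2+c_1\mu+c_0$. Put $\Delta=c_2-c_1+c_0$, which is one minus the product of its roots $\lambda$. In these coefficients, Jury's criterion (Jury, 1964) says that all roots lie in the open unit disc exactly when

$$
c_0>0,\qquad 0<\Delta<2,\qquad H:=\Delta(c_1-c_0)-c_0>0,\qquad \chi|_{\lambda=-1}<0. \tag{11}
$$

If all roots lie in the closed disc, the weak inequalities hold by continuity. A strictly reversed inequality therefore implies instability.

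### 3.1 Hopping in Place

Consider the classical VPP monoped with a smooth undamped leg spring, possibly nonlinear. The hip lies on the pivot axis, a distance $d\ge0$ below the mass center. Assume that $\Lambda:=h+d$ is positive at $\eta=0$. The toe lands a horizontal distance $Ku$ ahead of the hip, in the manner of Raibert (1986).

Fix a vertical hop with period $T$ and stance time $T_s<T$. Take the section at apex, and measure time from midstance. The force $f_z(t)\ge0$ and the pivot's height above the ground, $\ell(t)>0$, are even functions.

With $x$ measured from the toe, put $\xi=x+h\phi$. The linearized fore-aft and pitch equations are

$$
\ddot x=\frac{f_z}{\ell}\,\xi,\qquad \ddot\phi=\eta(\ddot x-f_z\phi),\qquad
\xi=\Lambda\phi-Ku\ \text{ at touchdown}. \tag{12}
$$

They do not involve the vertical perturbation, which contributes only the unit multiplier of the family of hop heights. The remaining $3\times3$ block has the form (6) with $y=u$.

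At $\eta=0$, let $\xi_e$ and $\xi_o$ be the even and odd solutions of $\ddot\xi=f_z\xi/\ell$ with $\xi_e(0)=\dot\xi_o(0)=1$. Evaluate them at $t=T_s/2$ and set

$$
K_0=\frac{\xi_o}{\dot\xi_o},\qquad \kappa=2\dot\xi_e\dot\xi_o,\qquad
a_0=\frac{\kappa\Lambda\,(T-T_s+2K_0)}{T^2},\qquad t_L=\frac{T_s}2-\frac{hK_0}{\Lambda}.
$$

Both solutions are convex and not affine on $[0,T_s/2]$. Hence $\kappa>0$ and $0<K_0<T_s/2$, and so $a_0>0$ and $t_L>0$.

**Theorem 3 (Window of Stabilizing Gains).** *Fix a compact interval of gains with $K_0$ in its interior. There are smooth functions $K_\pm(\eta)$ with $K_\pm(0)=K_0$ and*

$$
K_+-K_-=\eta\,T(g-a_0)\,t_L/\kappa+O(\eta^2)
$$

*such that the following holds for small $\eta\ne0$ and all $K$ in the interval. The three multipliers of (12) lie in the open unit disc if and only if $\eta>0$ and $K_-<K<K_+$. If $\eta<0$, or $K<K_-$, or $K>K_+$, the hop is unstable.*

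*Proof.* **The held response.** At $\eta=0$ the pitch is $\phi_m+\omega t$, so $\xi$ is a combination of $\xi_e$ and $\xi_o$. Their Wronskian is $1$, which gives $u^+-u=\kappa(\xi+K_0\dot\xi)$ in terms of touchdown values. Since $\dot\xi=u+h\omega$,

$$
u^+-u=-\kappa(K-K_0)\,u+\kappa\Lambda\,(\phi_m-t_L\omega). \tag{13}
$$

When $\omega=0$, the stride length is $(T-T_s+2K_0)(u+u^+)/2$.

**Gains away from $K_0$.** If $K<K_0$, then $A>1$. If $K>K_0$, then $A<1$ and

$$
U'(0)=\frac{\Lambda\,(T-T_s+2K_0)}{T\,(K-K_0)}>0,
$$

so Lemma 2(i) gives an unstable multiplier for either sign of $\eta$. Both conclusions are locally uniform in $K$. It remains to treat one fixed small neighborhood of $K_0$.

**The neutral gain.** The solutions of the differential equations in (12) with $x=\phi=0$ at midstance are odd, and they form a plane. The condition $\phi(T/2)=0$ selects a line in this plane. The line is smooth in $\eta$, because at $\eta=0$ the condition is $\omega=0$.

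A nonzero solution on this line has the same $(u,\phi,\omega)$ at both apexes. It obeys the touchdown rule for exactly one gain $K_-(\eta)$, and $K_-(0)=K_0$. Lemma 2(ii) therefore applies along $K=K_-(\eta)$.

To find $a$ and $b$ there, run the experiment of Section 2.2 in (13) with $K=K_0$. Stride $0$ has $\phi_m=\delta/2$ and $\omega=\delta/T$. In stride $j\geq1$ we get $(u+u^+)/2=\kappa\Lambda\delta\,(j-t_L/T)$. By (3), $a=a_0$ and $b=-a_0t_L$.

**Gains near $K_0$.** Put $G=\kappa(K-K_-(\eta))$. We know the cubic at $\eta=0$, where it is $\mu^2(\mu+G)$, and at $G=0$, where it is $\mu$ times (8). Also (9) gives $\partial_\eta c_0=GgT^2$ at $\eta=0$. Writing $O_1$ for $O(|\eta|+|G|)$, we obtain

$$
c_0=\eta G\,(gT^2+O_1),\qquad c_1=\eta\big((g-a_0)T^2+O_1\big),\qquad
\Delta=G+\eta\,(a_0t_LT+O_1).
$$

If $\eta<0$, then $G>0$ gives $c_0<0$, and $G\le0$ gives $\Delta<0$. Both imply instability.

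If $\eta>0$, then $c_0$ has the sign of $G$. When $G>0$, the second and fourth conditions of (11) hold. The function $H/\eta$ is smooth, and

$$
H/\eta=a_0T^2\big[\eta T(g-a_0)t_L-G\big]+O(\eta^2+G^2).
$$

By the implicit function theorem, it changes from positive to negative as $G$ increases across a single smooth curve $G=\eta T(g-a_0)t_L+O(\eta^2)$. This curve defines $K_+$. ∎

So when $a_0<g$ the classical controller does stabilize a slow trunk, but only at gains for which the speed feedback is nearly neutral.

### 3.2 Hip Energized Running

We now take the three degree of freedom monoped of Rozen-Levy et al. (2026), retaining all coupling terms. The leg has length $r$ and points from toe to hip along $n=(-\sin\theta,\cos\theta)$, so $\theta>0$ places the toe ahead of the hip. The mass center is displaced from the hip by

$$
\mathbf d(\phi)=d_xe'(\phi)+d_ze(\phi),\qquad 0<d_x<r_0 .
$$

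The leg is passive. Its axial force per unit mass is $F=\omega_r^2(r_0-r)-2\zeta\omega_r\dot r$, with rest length $r_0$ and a fixed damping ratio $0<\zeta<1$. Under VPP control the hip torque makes

$$
f=F\,\frac{P}{n\cdot P},\qquad P=rn+\mathbf d(\phi)+he(\phi).
$$

Liftoff occurs when $F$ reaches zero. During descent the leg has length $r_0$ and angle $\Theta(u,\phi)$, for a smooth stepping law $\Theta$.

Let $\beta=\arcsin(d_x/r_0)$ and assume $\ell:=r_0\cos\beta+d_z+h>0$. Suppose that $\Theta(U_0,0)=\beta$ for some speed $U_0>0$. Let $e_0\in(0,1)$ be the leg's coefficient of restitution, which is defined in the proof and depends only on $\zeta$. Set

$$
W=\frac{1+e_0}{1-e_0}\,U_0\tan\beta,\qquad T=\frac{2W}g,
$$

and, with derivatives of $\Theta$ taken at $(U_0,0)$,

$$
q=\frac{mghT^2}{I},\qquad G=\frac{gT\,r_0\cos\beta\;\Theta_u}{\ell},\qquad
\sigma=\frac{h+d_z-r_0\cos\beta\;\Theta_\phi}{\ell}.
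$$

**Theorem 4 (Stability at Arbitrary Inertia).** *Fix these data, with $h\ne0$ and $\Theta_u\ne0$. For all sufficiently large $\omega_r$ there is a locally unique gait whose touchdown state $(u,w,\phi,\omega)$ tends to $(U_0,-W,0,0)$ as $\omega_r\to\infty$. It is exponentially stable if*

$$
h>0,\qquad \sigma<0,\qquad 0<G<2,\qquad (2-G)(4-q)+2q\sigma>0, \tag{14}
$$

*and unstable if any of these inequalities is strictly reversed. In particular, it is unstable whenever $\Theta_\phi=0$ and $h+d_z>0$.*

*Proof.* **The stiff limit.** In stance use the time $\omega_rt$, with derivatives denoted by primes on the state variables. Put $\xi=\omega_r(r-r_0)$ and $\tilde F=-\xi-2\zeta\xi'$. Then

$$
\xi'=n\cdot(v-\omega\,\partial_\phi\mathbf d),\qquad
v'=\tilde F\frac{P}{n\cdot P}-\frac{(0,g)}{\omega_r},\qquad
\omega'=\eta\tilde F\,\frac{P\cdot e'(\phi)}{n\cdot P},
$$

while $\theta'$ and $\phi'$ are smooth multiples of $1/\omega_r$. This system is smooth in $1/\omega_r$ at $0$. There $\theta$ and $\phi$ are constant, and

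$$
\xi''=\gamma\tilde F,\qquad \gamma=1-\eta\,\frac{(n\cdot\partial_\phi\mathbf d)\,(P\cdot e'(\phi))}{n\cdot P}.
$$

At $\theta=\beta$ and $\phi=0$ we have $P=(0,\ell)$ and $\gamma=1$. For $\gamma$ near $1$, the function $\tilde F$ solves an underdamped linear equation and starts positive, so it has a simple first zero. At that zero $\xi'=-\tilde F'>0$.

The quantity $\xi'^2+\gamma\xi^2$ decreases. By linearity, $\xi'$ at liftoff is therefore a fixed fraction in $(0,1)$ of $|\xi'|$ at touchdown. We define $e_0$ to be this fraction at $\gamma=1$.

Liftoff is thus transversal, and so is touchdown, since $W>0$. The touchdown return map consequently extends smoothly to $1/\omega_r=0$.

**The limiting gait.** Take $u=U_0$, $\phi=\omega=0$ and downward speed $\hat W$. The impulse is vertical, and $\dot r=-U_0\sin\beta-\hat W\cos\beta$ at touchdown. Its magnitude per unit mass is therefore $(1+e_0)(\hat W+U_0\tan\beta)$, and

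$$
\hat W^+=e_0\hat W+(1+e_0)\,U_0\tan\beta .
$$

This map has the fixed point $W$ and the multiplier $e_0$. At the fixed point the impulse is $gT$.

**The other multipliers.** In general, let $J$ be the vertical impulse and $\alpha=P_x/P_z$. Stance changes $u$ by $J\alpha$ and changes $\omega$ by $\eta J(\alpha\cos\phi-\sin\phi)$. On the gait $\alpha=\phi=\omega=0$, so variations of $J$ and of the flight time drop out at first order. From $P_x=-r_0\sin\Theta+d_x\cos\phi+(d_z+h)\sin\phi$ we obtain

$$
\begin{aligned}
\delta u^+&=(1-G)\,\delta u+gT\sigma\,\delta\phi,\\
\delta\omega^+&=\delta\omega+\eta(\delta u^+-\delta u)-\eta gT\,\delta\phi,\\
\delta\phi^+&=\delta\phi+T\,\delta\omega^+ .
\end{aligned}
$$

The characteristic polynomial is

$$
\chi=(\mu+G)(\mu^2+q\lambda)-q\sigma\lambda\mu .
$$

For this cubic,

$$
c_0=qG,\qquad \Delta=G,\qquad H=-qG\sigma,\qquad -\chi|_{\lambda=-1}=(2-G)(4-q)+2q\sigma .
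$$

Since $qG\ne0$, no multiplier equals $1$, and the gait persists for large $\omega_r$. Conditions (11) reduce to (14), and their weak forms imply the weak form of (14). Continuity of the multipliers completes the proof. ∎

The limiting held machine has $U'(0)=gT\sigma/G$. The condition $\sigma<0$ is therefore the sign condition of Theorem 1, now with no restriction on inertia. The last inequality in (14) is a period doubling ceiling on pivot height, analogous to the resonance found by Iba et al. (2026).

Conditions (14) can be met at every speed $U_0>0$ and every inertia. Choose $h>0$ small enough that $q<2$, provided $\ell>0$ there, as it is when $d_z\ge0$. Then choose the two stepping gains so that $G=1$ and $\sigma=-1/2$. The hip is the only energy source of the resulting gait. Its ground force tends to the vertical as $\omega_r\to\infty$, so for a stiff enough leg it respects any given friction cone.

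## 4. Discussion

### 4.1 Lean, Speed and Damping

Rozen-Levy et al. (2026) use lean as a throttle. Theorems 1 and 2 show that a positive steady response of speed to lean excites a slow virtual pendulum. Their speed data come from a different torque law, so those data suggest this conflict for their robots without establishing it.

Two remedies now have explicit thresholds. The pivot can anticipate pitch, as in (10). Alternatively, in the setting of Theorem 4, the toe can move forward with lean by more than the pivot does, which is the meaning of $\sigma<0$.

### 4.2 Goal or Consequence

Under Assumption 3 with a slow trunk, and in the setting of Theorem 4, aiming at a trunk-fixed point below the mass center is unstable. If a stable machine in these regimes displays such a point, its forces must leave that point when it is perturbed. Corollary 1 constructs such machines. This supports the hypothesis of Rozen-Levy et al. that the pivot is a consequence of control. It also shows that the height of a steady state force intersection does not determine stability.

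### 4.3 Limits of the Analysis

The thresholds on $\eta$ and $\omega_r$ are not explicit. The natural measure of a slow trunk is $mghT^2/I$. For the human-sized runner of Sever et al. (2026) it is about $0.5$ per centimeter of pivot height, so a pivot ten centimeters high is outside the slow regime. A compliant leg combined with a fast trunk, as in many published simulations, is not decided here.

Theorem 4 does not cover stepping laws that use vertical velocity or memory, including that of Rozen-Levy et al. We have also not explained why the forces under their controller come to a focus.

## 5. Conclusion

For a slowly swinging trunk over a stable held gait, the height of the virtual pivot sets the restoring moment, and the response of speed to lean sets the damping. The same sign condition governs a stiff-legged hip energized monoped at every inertia. There it rules out speed-only stepping when the pivot is higher than the hip, and it identifies a stepping law that succeeds. Because the response to lean can be measured with the trunk held by a boom, the law can be tested directly on hardware.

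## References

Drama Ö and Badri-Spröwitz A (2019) Trunk pitch oscillations for energy trade-offs in bipedal running birds and robots. arXiv:1909.09378.

Drama Ö, Vielemeyer J, Badri-Spröwitz A and Müller R (2020) Postural stability in human running with step-down perturbations: an experimental and numerical study. arXiv:2004.02415.

Hauser J, Sastry S and Meyer G (1992) Nonlinear control design for slightly non-minimum phase systems: application to V/STOL aircraft. *Automatica* 28: 665–679.

Iba R, Adachi M, Takahashi Y, Okamoto S, Tomita N, Ambe Y and Aoi S (2026) The limits of roly-poly-like stabilization in bipedal walking. arXiv:2612.34084.

Jury EI (1964) *Theory and Application of the z-Transform Method*. Wiley.

Kokotović P, Khalil HK and O'Reilly J (1986) *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press.

Maus HM, Lipfert SW, Gross M, Rummel J and Seyfarth A (2010) Upright human gait did not provide a major mechanical challenge for our ancestors. *Nature Communications* 1: 70.

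Raibert MH (1986) *Legged Robots That Balance*. MIT Press.

Ristroph L et al. (2013) Active and passive stabilization of body pitch in insect flight. *Journal of the Royal Society Interface* 10: 20130237.

Rozen-Levy S, McMahon G and Koditschek D (2026) Hip energized monopedal hopping. arXiv:2608.10387.

Secer G and Cinar AL (2019) A momentum-based foot placement strategy for stable postural control of robotic spring-mass running with point feet. arXiv:1909.12444.

Sever İ, Karagöz OK and Ankaralı MM (2026) Central pivot point control of a body-attached spring-mass runner: periodic gaits, stabilization, template embedding and approximate analytic return maps. arXiv:2611.02564.

Sharbafi MA, Maufroy C, Ahmadabadi MN, Yazdanpanah MJ and Seyfarth A (2013) Robust hopping based on virtual pendulum posture control. *Bioinspiration & Biomimetics* 8: 036002.

## Appendix. Proof of Theorem 2

We construct a composite Lyapunov function of the kind used in singular perturbation theory (Kokotović et al., 1986). Put $\epsilon=\sqrt\eta$. Here $c$ and $C$ denote positive constants independent of $\epsilon$, whose values may change from line to line.

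**Step 1: exact slow variables.** Let $\Omega=(\omega-\eta\,v\cdot e'(\phi))/\epsilon$. By (1),

$$
\dot\phi=\epsilon\Omega+\epsilon^2\,v\cdot e',\qquad
\dot\Omega=-\epsilon g\sin\phi+\epsilon\dot\phi\;v\cdot e . \tag{15}
$$

In the coordinates $(y,\phi,\Omega)$ the return map is smooth in $\epsilon$ down to $0$. For $E=\Omega^2/2+g(1-\cos\phi)$, equation (15) gives

$$
\dot E=\epsilon^2\big[\Omega^2\,v\cdot e+g\sin\phi\;v\cdot e'+\epsilon\,\Omega\,(v\cdot e)(v\cdot e')\big].
$$

Hence $(E^+-E)/\epsilon^2$ is smooth. At $\epsilon=0$ and $y=y^*(\phi)$ we have $\int v\,dt=(UT,0)$, so its value there is $UT(\Omega^2\sin\phi+g\sin\phi\cos\phi)$.

**Step 2: a corrected energy.** Let $s=\operatorname{sign}U'$ and $\gamma=\frac12\min|U'|$. Define

$$
F=\Omega\,\big(U(\phi)\cos\phi-s\gamma\sin\phi\big),\qquad W=E+\epsilon F .
$$

By (15), $(F^+-F)/\epsilon$ is smooth and equals $T(\Omega F_\phi-g\sin\phi\,F_\Omega)$ at $\epsilon=0$. So $s(W^+-W)/\epsilon^2$ is smooth, and at $\epsilon=0$, $y=y^*(\phi)$ it equals

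$$
Q=T\big[(|U'|-\gamma)\,\Omega^2\cos\phi+\gamma g\sin^2\phi\big]\ \ge\ c\,(\phi^2+\Omega^2).
$$

**Step 3: centering at the gait.** By Lemma 1, the gait $(y_\epsilon,\phi_\epsilon,\Omega_\epsilon)$ is smooth in $\epsilon$, with $\phi_\epsilon=O(\epsilon^2)$ and $\Omega_\epsilon=-\epsilon U_0+O(\epsilon^3)$. Consequently $\nabla W=O(\epsilon^2)$ there. Let $\tilde W$ be $W$ minus its first order Taylor polynomial at the gait. This changes $W^+-W$ by $\epsilon^3$ times a smooth function.

Use the centered coordinates

$$
\rho=(\phi-\phi_\epsilon,\ \Omega-\Omega_\epsilon),\qquad
\tilde y=y-y^*(\phi)-\big(y_\epsilon-y^*(\phi_\epsilon)\big).
$$

Fix $\phi_2\in(\phi_1,\bar\phi)$. We work with small $\tilde y$ and with $\rho$ in the rectangle $|\rho_1|\le\phi_2$, $|\rho_2|\le2\sqrt g$. There the Hessian of $\tilde W$ is $\operatorname{diag}(g\cos\phi,1)+O(\epsilon)$, so $c|\rho|^2\le\tilde W\le C|\rho|^2$.

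Let $\mathcal Q(\tilde y,\rho,\epsilon)=s(\tilde W^+-\tilde W)/\epsilon^2$. The gait is both a fixed point and a critical point of $\tilde W$. Therefore $\mathcal Q$ and its gradient in $(\tilde y,\rho)$ vanish at $(0,0)$ for every $\epsilon$. Also $\mathcal Q(0,\rho,0)=Q(\rho)$. Taylor's theorem gives

$$
|\mathcal Q(\tilde y,\rho,\epsilon)-Q(\rho)|\le C\epsilon|\rho|^2+C|\tilde y|\,(|\tilde y|+|\rho|).
$$

For small $\epsilon$ it follows that

$$
s(\tilde W^+-\tilde W)\ge\epsilon^2\big(c|\rho|^2-C|\tilde y|^2\big). \tag{16}
$$

**Step 4: the fast variables.** At $\tilde y=0$, the function $\tilde y^+$ vanishes if $\epsilon=0$ or if $\rho=0$, so it is $O(\epsilon|\rho|)$. Its derivative in $\tilde y$ is $A(\phi)+O(|\tilde y|+\epsilon)$.

Let $S(\phi)$ solve $S-A^{\mathsf T}SA=1$, and put $L=\tilde y^{\mathsf T}S(\phi)\tilde y$. Since $\phi^+-\phi=O(\epsilon)$, there is $L_0>0$ such that, for $L\le L_0$ and small $\epsilon$,

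$$
L^+-L\le-\tfrac12|\tilde y|^2+C\epsilon^2|\rho|^2 . \tag{17}
$$

In particular $L\le L_0$ persists as long as $\rho$ stays in the rectangle. Choose $\delta$ so that it holds initially.

**Step 5: conclusion.** Put $V=s\tilde W-C_1\epsilon^2L$, with $C_1$ a large fixed constant. By (16) and (17), for small $\epsilon$,

$$
V^+-V\ge c\,\epsilon^2\big(|\rho|^2+|\tilde y|^2\big). \tag{18}
$$

Note that $\omega/\epsilon=\Omega+O(\epsilon)$, and that $\rho$ moves by $O(\epsilon)$ per stride.

Suppose $s=-1$. Then $-V=\tilde W+C_1\epsilon^2L$ is positive definite, and (18) contracts it by a factor $1-c\epsilon^2$ per stride. Since $-V=\mathcal E+O(\epsilon)$, the orbit never leaves the rectangle. This proves statement 1.

Suppose $s=1$. We have $\mathcal E\le C(|\rho|^2+\epsilon^2)$ and $V\ge c|\rho|^2-C_1\epsilon^2L_0$. So $V>0$ initially if $C_0$ is large enough. Since $V\le C|\rho|^2$, inequality (18) multiplies $V$ by at least $1+c\epsilon^2$ per stride while the orbit stays in the rectangle. If $\mathcal E$ never exceeded $g(1-\cos\phi_1)$, the orbit would stay there forever with $V$ bounded, a contradiction. This proves statement 2. ∎
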